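# Sharp Thresholds for Compressive Sensing Clustering from One Seed in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai and Mckenzie proposed to find the cluster of a seed vertex by minimizing $\|Lx\|_2$ over all $n_0$-sparse vectors equal to $1$ at the seed, where $L$ is the graph Laplacian and $n_0$ is the cluster size. From this program they derived the Single Cluster Pursuit (SCP) algorithm. Their guarantees for the Stochastic Block Model $\mathcal G(n,k,p,q)$ require $q/p=O(n^{-1/2})$. We study how far this can be relaxed when $k$ is fixed, $p\to0$, $nq\to\infty$ and the mean degree is at least $(1+\epsilon_0)\ln n$. Exact recovery by the program has the sharp threshold $q=p^{3/2}/\sqrt{2k(k-1)}$. When $p$ and $q$ are constant multiples of $\ln n/n$, and $n$ avoids a set of logarithmic density zero, the global optimum is asymptotically no better than a random guess, however large the constant $p/q$ is. Finally, for $q=o(p)$, SCP has the sharp threshold $n_0p^2=\ln n$. The algorithm therefore succeeds in a wide range where the program behind it fails.

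## 1 Introduction

Let $G$ be a graph whose $n$ vertices form $k$ clusters $C_1,\dots,C_k$ of size $n_0$, and suppose that we want only the cluster $C_1$ containing vertex $1$. If the clusters are the connected components of $G$, then the indicator vector $\mathbf 1_{C_1}$ is a sparse element of the kernel of the Laplacian $L=I-D^{-1}A$. This led Lai and Mckenzie [LM17] to estimate $C_1$ by the support of

$$x^{\#}\in\arg\min\{\|Lx\|_2:\ x_1=1,\ \|x\|_0\le n_0\}.\tag{1.1}$$

They approach (1.1) with the SCP algorithm, which trims the vertex set and then runs Subspace Pursuit. Their main theorem concerns the Stochastic Block Model (SBM) with $p$ at least of order $\ln n/(\sqrt n\ln\ln n)$ and $q/p=O(n^{-1/2})$, and their experiments suggest that more noise can be tolerated. We ask how much more, both for SCP and for an exact solver of (1.1) with unlimited running time.

Let $d=n_0(p+(k-1)q)$. Throughout we assume:

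**(A)** $k\ge2$ is fixed, $0<q\le p\to0$, $nq\to\infty$, and $d\ge(1+\epsilon_0)\ln n$ for a fixed $\epsilon_0>0$.

Our contributions are as follows.

1. **A sharp threshold for exact recovery by (1.1)** (Theorem 7.2). It lies at $q=p^{3/2}/\sqrt{2k(k-1)}$. At the density $p=n^{-1/2+o(1)}$, the tolerable ratio $q/p$ is thus $n^{-1/4+o(1)}$.

2. **A regime where (1.1) is no better than guessing** (Theorem 8.1). Suppose that $d^j\ll n\ll d^{j+1}$ and that $\sigma=j\sqrt{n/d^{j+1}}\to\infty$. If $\sigma nq/d$ has a limit above an explicit constant $\tau_k$, the support of $x^\#$ is spread evenly over all clusters. The constant is sharp when $d\gg j^2$. For $n$ outside a set of logarithmic density zero, this failure covers the classical regime in which $p$ and $q$ are constant multiples of $\ln n/n$ (Corollary 8.2).

3. **A sharp threshold for SCP when $q=o(p)$** (Theorem 9.1). It lies at $n_0p^2=\ln n$, with ties broken at random.

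Both failures of (1.1) come from the constraint $x_1=1$. It creates a spike at the seed, whose tail competes with the cluster for the $n_0$ available coordinates. The neighbours of the seed cause the first failure. The vertices at distance $j+1$, where the tail becomes Gaussian noise, cause the second.

We discuss earlier work in §2 and fix notation in §3 and §4. Estimates for the Laplacian are proved in §5 and §6; the latter is needed only for §8. The three results are proved in §7, §8 and §9, and §10 treats extensions and limitations.

## 2 Related Work

The benchmark for exact recovery in the SBM is due to Abbe and Sandon [AS15].

**Theorem 2.1.** *Let $p=\alpha\ln n/n$ and $q=\beta\ln n/n$ with constants $\alpha>\beta>0$. Exact recovery is possible in polynomial time if $(\sqrt\alpha-\sqrt\beta)^2>k$, and impossible if $(\sqrt\alpha-\sqrt\beta)^2<k$.*

**Remark 2.2.** For $k=2$, Laplacian eigenvectors attain this threshold [DLS21]. Our lower bounds are therefore specific to (1.1) and SCP.

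Later compressive sensing methods first construct a large set related to the cluster. The method of [LM20] improves an initial cut and makes $o(n)$ errors when outside degrees are negligible. Shen, Lai and Li [SLL23] use (1.1) with a set of linear size pinned in place of one vertex. They assume $\|L-L^{\rm in}\|_2=o(n^{-1/2})$, where $L^{\rm in}$ is the Laplacian without intercluster edges, and Shen and Kang [SK25] relax this to $o(1)$. These are all sufficient conditions. We know of no earlier sharp threshold for (1.1) or SCP.

Spikes at labelled vertices are well known in Laplacian learning without a sparsity constraint [NSZ09, CST20], and powers of the Laplacian were proposed as a remedy on geometric graphs [ZB11]. Here we determine their effect on the support of a sparse optimum. The limiting problem in §8 is a form of Rousseeuw's least trimmed squares [R84]. Lemma 6.2 uses the standard coupling of the SBM with a broadcast tree, as in [MNS15].

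## 3 Preliminaries on Graph Theory

### 3.1 Notation

In $\mathcal G(n,k,p,q)$ the vertex set $V=[n]$ has a fixed partition into $k$ clusters of size $n_0$. Edges appear independently, with probability $p$ inside clusters and $q$ between them. We write $C=C_1$ and assume $1\in C$. Let $A$ be the adjacency matrix, $d_v$ the degrees, $D=\operatorname{diag}(d_v)$, and
$$P=D^{-1}A,\qquad L=I-P,\qquad M=L^\top L.$$

Put $\eta=nq/d\in(0,1]$ and $\theta=1-\eta$. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each cluster, and $J$ the projection onto constant vectors. Define
$$\bar P=\theta\Pi+\eta J,\qquad \bar L=I-\bar P,\qquad \bar M=\bar L^2=I-(1-\eta^2)\Pi-\eta^2J,\qquad E=\bar M-M.$$
Then $\mathbb EA=d\bar P-pI$. For $z\in\mathbb R^n$, let $\bar z$ be its mean, $\bar z_a$ its mean on $C_a$, and $V_a=\sum_{v\in C_a}(z_v-\bar z_a)^2$. We have
$$\|\bar Lz\|^2=\sum_aV_a+\eta^2n_0\sum_a(\bar z_a-\bar z)^2.\tag{3.1}$$

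Unmarked norms are Euclidean or spectral. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. Subscripts such as $z_T$ and $M_{TT}$ denote restrictions. We write $o_2(\rho)$ and $o_\infty(\rho)$ for vectors whose Euclidean or maximum norm is $o(\rho)$, and $K$ for constants that may change from line to line.

"With high probability" (w.h.p.) means with probability $1-o(1)$. For random quantities, $O(\cdot)$ and $o(\cdot)$ hold in probability. We use finitely many such estimates, so they hold together with deterministic bounds on events of probability arbitrarily close to $1$. We argue on these events.

### 3.2 Random Graph Estimates

**Theorem 3.1** ([LR15, Theorem 5.2]). *If edges are independent with probabilities at most $p$, and $np\ge\ln n$, then $\|A-\mathbb EA\|\le K\sqrt{np}$ with probability at least $1-1/n$.*

**Lemma 3.2.** *Under (A) the following hold.*

1. *There are constants $0<c_0<1<c_1$ such that the event $\mathcal D=\{c_0d\le d_v\le c_1d\text{ for all }v\}$ has probability $1-n^{-\Omega(1)}$.*
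2. *Both $\sum_v(d_v/d-1)^2$ and $\sum_v(d/d_v-1)^2$ are $O(n/d)$.*
3. *Uniformly in $v\ne1$, the vertices $v$ and $1$ have $o(d)$ common neighbours.*

*Proof.* Part 1 follows from Chernoff's bound and $d\ge(1+\epsilon_0)\ln n$. Part 2 follows from Markov's inequality and part 1. Given the at most $c_1d$ neighbours of $1$, the probability that $v$ is adjacent to $\delta d$ of them is at most $(ec_1p/\delta)^{\delta d}=n^{-\omega(1)}$ for each fixed $\delta>0$. This proves part 3. ∎

## 4 Preliminaries on Compressive Sensing

### 4.1 An Equivalent Objective

Define
$$F(y)=\|Ly\|^2-2y_1,\qquad\text{so that}\qquad F(y+z)-F(y)=\|Lz\|^2-2(e_1-My)^\top z.\tag{4.1}$$
By Theorem 5.1 below, w.h.p. the kernel of $L$ consists of the constants, so $F$ attains its minimum over $n_0$-sparse vectors. Since $\min_tF(tx)=-x_1^2/\|Lx\|^2$, the minimizers are positive multiples of the solutions of (1.1). It suffices to study their supports.

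### 4.2 Single Cluster Pursuit

Let $\mathcal L_s(u)$ be the set of indices of the $s$ largest entries of $u$ in absolute value, and let $\mathcal H_s(u)$ set all other entries to zero. The following combines Algorithms 3 and 4 of [LM17], the former being a version of Subspace Pursuit [DM09]. We round the sparsity to $s=\lceil(n_0-1)/9\rceil$, so that the intended output has $n_0$ vertices.

**Algorithm 1 (SCP).**

1. *Trimming.* Let $\Omega$ consist of the $n_0-1+s$ vertices $v\neq1$ with the largest scores $|M_{v1}|$. Break ties uniformly at random.
2. *Initialization.* Put $y=L\mathbf 1_{\Omega\cup\{1\}}$ and $T^0=\mathcal L_s((L^\top y)_\Omega)$.
3. *Iteration.* For $t=0,1,\dots,t_{\max}$, let $u^t$ minimize $\|Lu-y\|$ over vectors supported on $T^t$, and put
$$x^t=\mathcal H_s(u^t),\qquad T^{t+1}=\mathcal L_s(u^t)\cup\mathcal L_s\big((L^\top(y-Lx^t))_\Omega\big).$$
4. *Output* $\{1\}\cup(\Omega\setminus\operatorname{supp}x^{t_{\max}})$.

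## 5 The Isometry Properties of Laplacians of Random Graphs

At sparsity $n_0$ a restricted isometry bound is too coarse, since $\|L\mathbf 1_C\|/\|\mathbf 1_C\|$ may tend to zero. We use a relative bound that holds for all vectors.

**Theorem 5.1.** *Under (A), $\|P-\bar P\|$ and $\|E\|$ are $O(d^{-1/2})$. Moreover, uniformly in $z\in\mathbb R^n$,*
$$\|(L-\bar L)z\|=o(\|\bar Lz\|)\qquad\text{and}\qquad\|Ez\|=o(\|\bar Lz\|).\tag{5.1}$$

*Proof.* Write $P-\bar P=D^{-1}(A-d\bar P)+(dD^{-1}-I)\bar P$. The first term has norm $O(d^{-1/2})$ by Theorem 3.1. Each row of $\bar P$ has squared norm $O(1/n)$, so the second term has Frobenius norm $O(d^{-1/2})$ by Lemma 3.2.

Let $d_{v,a}$ count the neighbours of $v$ in $C_a$. For $v\notin C_a$, on $\mathcal D$,
$$\big|((P-\bar P)\mathbf 1_{C_a})_v\big|=\Big|\frac{d_{v,a}}{d_v}-\frac{n_0q}{d}\Big|\le\frac{|d_{v,a}-n_0q|+\eta|d_v-d|}{c_0d}.$$
The numerator has second moment $O(nq+\eta^2d)=O(nq)$. For $v\in C_a$, use $(P-\bar P)\mathbf 1=0$ and sum over the other clusters. This gives
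$$\|(P-\bar P)\mathbf 1_{C_a}\|^2=O(n\cdot nq/d^2)=O(n\eta^2/(nq))=o(n\eta^2).$$
The first part of (5.1) now follows from (3.1) and the decomposition $z=(I-\Pi)z+\sum_a(\bar z_a-\bar z)\mathbf 1_{C_a}+\bar z\mathbf 1$. Both claims about $E$ follow from $E=(\bar L-L)^\top\bar L+L^\top(\bar L-L)$. ∎

**Lemma 5.2.** *Suppose in addition that $d\ge n^{1/4}$. Then:*

1. *all degrees are $(1+o(1))d$, and $\|E\mathbf 1_C\|_\infty=o(1)$;*
2. *$\|M\|_\infty$, $\|E\|_\infty$ and $\max_{T\subset V}\|(I-E_{TT})^{-1}\|_\infty$ are $O(1)$.*

*Proof.* By Chernoff's bound, every $d_{v,a}$ is within $o(d)$ of its mean. Hence $P$ and $P^\top$ have bounded row sums, and both map $\mathbf 1_{C_a}$ to $\bar P\mathbf 1_{C_a}+o_\infty(1)$. This proves all claims but the last. For that one, sum the Neumann series using
$$\|(E_{TT})^t\|_\infty\le\min\{K^t,\ \sqrt n\,d^{-t/3}\}.$$
The second bound is at most $d^{-t/6}$ for $t\ge12$. ∎

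## 6 The Green's Function of Laplacians of Sparse Random Graphs

In this section we describe the tail of the spike at the seed. Besides (A), we assume:

**(B)** There are integers $j=j(n)\ge1$ such that
$$d^j/n\to0,\qquad \mu:=d^{j+1}/n\to\infty,\qquad \sigma:=j/\sqrt\mu\to\infty,\qquad \eta\sigma\to\tau\in(0,\infty].$$

Then $j\to\infty$ and $j\le\ln n/\ln d$. It follows that $d=n^{o(1)}$, $K^j=n^{o(1)}$, $d^j=n^{1-o(1)}$, $j=o(d)$, $\mu=o(d)$ and $\mu=o(j^2)$.

Let $B$ and $S$ be the ball and the sphere of radius $j$ about vertex $1$. The expected number of simple paths of length $t$ from $1$ is at most $d^t$. Thus $|B|=O(d^j)=o(n)$ and $|B\setminus S|=O(d^{j-1})$.

### 6.1 A Stopped Random Walk

Let $X_t$ be simple random walk from vertex $1$. Its *reduced path* is obtained by erasing backtracks as they occur. Let $\zeta$ be the first time that the reduced path has length $j$. On $\mathcal D$, this time has exponential tails. Put $Y_t=\sum_{i\le t}d_{X_i}$ and, averaging over the walk only, define
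$$\nu_v=\mathbb P(X_\zeta=v),\qquad \kappa_v=\frac1{d_v}\mathbb E\big[Y_\zeta1_{\{X_\zeta=v\}}\big],$$
$$g_v=\mathbb E\sum_{t\le\zeta}1_{\{X_t=v\}},\qquad h_v=\frac1{d_v}\mathbb E\sum_{t\le\zeta}Y_t1_{\{X_t=v\}}.$$
All four vectors are supported on $B$. The Markov property gives $P^\top(g-\nu)=g-e_1$ and $P^\top D(h-\kappa)=D(h-g)$. Since $P^\top D=DP$, these identities read $L^\top g=e_1-P^\top\nu$ and $Lh=g-P\kappa$. Therefore
$$e_1-Mh=P^\top\nu+L^\top P\kappa.\tag{6.1}$$

**Lemma 6.1.** *Both $\nu$ and $\kappa/j$ equal $d^{-j}\mathbf 1_S+o_2(d^{-j/2})$. Consequently $|S|=(1+o(1))d^j$ and $\sum_v\kappa_v=(1+o(1))j$.*

*Proof.* **Step 1: removing backtracks.** For a non-backtracking path $x=(x_0,\dots,x_j)$ with $x_0=1$, let $\nu(x)$ and $\kappa(x)$ be the contributions to $\nu_{x_j}$ and $\kappa_{x_j}$ from walks whose final reduced path is $x$. Put
$$W(x)=\prod_{t<j}\frac1{d_{x_t}},\qquad R(x)=\frac1{jd_{x_j}}\sum_{t\le j}d_{x_t}.$$
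A walk with $r$ backtracking steps has $\zeta=j+2r$, and there are at most $\binom{j+2r}{r}\le(e(j+2))^r$ choices for the times of those steps. These times determine which forward steps are erased. The surviving steps contribute $W(x)$ to the probability. Each erased forward step contributes at most $1$ after summing over its destination, and each backtrack contributes at most $1/(c_0d)$. So on $\mathcal D$,
$$\mathbb P(\text{reduced path }x,\ \zeta=j+2r)\le W(x)(Kj/d)^r,\tag{6.2}$$
with equality for $r=0$. Also $Y_\zeta\le c_1d(\zeta+1)$, and $R(x)$ lies between positive constants. Hence
$$\nu(x)=(1+O(j/d))W(x),\qquad \kappa(x)/j=(1+O(j/d))W(x)R(x).$$

From now on truncate all degrees in $W$ and $R$ to the interval $[c_0d,c_1d]$, which changes nothing on $\mathcal D$. Both $|d^j\nu(x)-1|$ and $|d^j\kappa(x)/j-1|$ are then at most $K\delta(x)$, where
$$\delta(x)=|d^jW(x)-1|+|R(x)-1|+j/d\le K^j.$$

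**Step 2: one simple path.** Condition on the presence of a given simple path $x$. The numbers $d_t'$ of neighbours of $x_t$ outside $x$ are independent, with means $d+O(1)$ and variances $O(d)$. We have $d_{x_t}\ge d'_t$. Except with probability $O(j^2p)=o(1)$, we also have $d_{x_t}\le d'_t+2$ for all $t$.

Let $[\cdot]$ denote the truncation. A second-order Taylor bound gives $\mathbb E(d/[d'_t+i])^r=1+O(1/d)$ for $i\in\{0,2\}$ and $r\in\{1,2,4\}$. Since $j=o(d)$, it follows that $d^jW(x)\to1$ in probability, with bounded fourth moment. Also $R(x)$ is bounded and tends to $1$ in probability. Hence $\mathbb E\delta(x)^2=o(1)$, uniformly in $x$.

Forcing further edges to be present can only decrease $W(x)$. Thus $\mathbb E\delta(x)^2=O(1)$ under any such further conditioning.

**Step 3: collisions.** Let $x\ne x'$ be simple paths of length $j$ from $1$ with the same endpoint. An *excursion* is a subpath of $x'$ with both ends on $x$ and with no edge or inner vertex on $x$. There is at least one excursion. If there is exactly one, it replaces a segment of $x$ of the same length $\ell$. The expected number of these pairs is at most
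$$d^j\sum_{\ell\le j}(j-\ell+1)d^{\ell-1}p=O(d^{2j}/n)=o(d^j).$$

Otherwise, specify the ends and the lengths $\ell_1,\ell_2$ of the first two excursions, in $O(j^6)$ ways. For each choice, the expected number of paths $x$ with two such excursions is at most $d^{j+\ell_1+\ell_2-2}p^2$. On $\mathcal D$ there are at most $(c_1d)^{j-\ell_1-\ell_2}$ ways to finish $x'$. The number of these pairs is therefore at most $n^{o(1)}d^{2j}/n^2\le n^{o(1)}$.

Similarly, cut a non-simple non-backtracking path at its first repeated vertex. On $\mathcal D$ the expected number of such paths is at most $\sum_{t\le j} td^{t-1}p(c_1d)^{j-t}\le n^{o(1)}$. They contribute at most $n^{o(1)}$ to $d^j\nu$ and $d^j\kappa/j$ in $\ell_1$ norm.

**Step 4: conclusion.** Let $N_v$ count simple paths of length $j$ from $1$ to $v$. Consider the sum of $\delta(x)\delta(x')$ over pairs of such paths with a common endpoint. The terms with $x=x'$ contribute $o(d^j)$ by Step 2. Pairs with one excursion contribute $o(d^j)$ by Steps 2 and 3 and Cauchy–Schwarz. The remaining pairs contribute at most $n^{o(1)}$. Hence $d^j\nu$ and $d^j\kappa/j$ both equal $N+o_2(d^{j/2})$.

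Since $N\ge1$ on $S$ and $N=0$ off $B$,
$$\|N-\mathbf 1_S\|^2\le2\sum_vN_v(N_v-1)+|B\setminus S|=o(d^j).$$
This proves the first claim. The errors are supported on $B$, so their $\ell_1$ norms are $o(1)$. The second claim follows from $\sum_v\nu_v=1$. ∎

**Lemma 6.2.** *For $\chi=\mathbf 1_{C_a}-\mathbf 1_{C_b}$, both $\chi^\top\nu$ and $\chi^\top\kappa/j$ are $o(\mu^{-1/2})$.*

*Proof.* Each quantity is an average over the walk of $\chi(X_\zeta)H$, where $H=1$ or $H=Y_\zeta/(jd_{X_\zeta})$. By (6.2), walks with $\zeta>3j$ contribute $O(2^{-j})=o(\mu^{-1/2})$ on $\mathcal D$. We may thus replace $H$ by $\min(H,K)1_{\{\zeta\le3j\}}$. The second moment over $G$ of the resulting average is
$$\mathbb E\big[\chi(X_\zeta)\chi(X'_{\zeta'})HH'\big],\tag{6.3}$$
where $X$ and $X'$ are independent walks on the same random graph.

Reveal the neighbourhood of a vertex only when a walk visits it. At most $6j+2$ neighbourhoods are needed, and on $\mathcal D$ they contain $n^{o(1)}$ vertices. Since $p=n^{-1+o(1)}$, the chance of finding a cycle and the total error in replacing binomial counts by Poisson counts are both at most $n^{-1+o(1)}$. Up to an error $n^{-\Omega(1)}$, we may therefore evaluate (6.3) on a Galton–Watson tree with $\operatorname{Poisson}(d)$ offspring. On this tree each child copies its parent's label with probability $\theta$ and otherwise takes a uniform label, independently of the shape.

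Condition on the shape and the walks, which determine $H$ and $H'$. If the two reduced paths begin with different edges, then $\chi(X_\zeta)\chi(X'_{\zeta'})$ has conditional mean $\theta^{2j}\chi(1)^2$. By (6.2), they begin with the same edge with probability $O(1/d)+n^{-\Omega(1)}$. Thus (6.3) is $O(e^{-2\eta j}+1/d)+n^{-\Omega(1)}$. This is $o(1/\mu)$, because $\eta j=\eta\sigma\sqrt\mu$ and $\mu=o(d)$. ∎

### 6.2 Reduction to Gaussian Noise

Write $\|z\|_n^2=\|z\|^2/n$. Define
$$Z_v=\mu^{-1/2}\big((A-d\bar P)\mathbf 1_S\big)_v\quad\text{for }v\notin B,\qquad Z_v=0\quad\text{for }v\in B.$$
By Lemmas 6.1 and 6.2, $|S\cap C_a|=(1/k+o(1))d^j$. Condition on all edges meeting $B\setminus S$. The variables $(A\mathbf 1_S)_v$ for $v\notin B$ are then independent sums of independent Bernoulli variables, with means $d(\bar P\mathbf 1_S)_v$ and variances $(1+o(1))\mu\to\infty$.

So on each cluster the empirical distribution function of $Z$ converges uniformly to that of $N(0,1)$, and the empirical fourth moment is $O(1)$. In particular $\|\Pi Z\|_n\to0$ and $\|Z\|_n\to1$.

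**Theorem 6.3.** *Under (A) and (B), there is a vector $U$ supported on $B$ such that, uniformly in $z$,*
$$\frac n{\sigma^2}\Big(F\big(U+\tfrac\sigma nz\big)-F(U)\Big)=\Psi(z)-1+o\big(1+\|\bar Lz\|_n^2\big),$$
*where*
$$\Psi(z)=\|(I-\Pi)z-Z\|_n^2+\frac{\eta^2}k\sum_a(\bar z_a-\bar z)^2-\frac{2\bar z}\sigma.$$

*Proof.* Note that $jd^{-(j+1)/2}=\sigma/\sqrt n$. By Theorem 5.1 and Lemma 6.1, $(P-\bar P)\kappa$ has norm $O(\sigma/\sqrt n)$ and equals
$$jd^{-j}D^{-1}(A-d\bar P)\mathbf 1_S+jd^{-j}(dD^{-1}-I)\bar P\mathbf 1_S+o_2(\sigma/\sqrt n).$$
By Lemma 3.2, the second term has norm $O(j/\sqrt{nd})=o(\sigma/\sqrt n)$. Off $B$, the first term is $(\sigma/n)dD^{-1}Z$. The same lemma, the fourth moment bound and Cauchy–Schwarz give $dD^{-1}Z=Z+o_2(\sqrt n)$.

Let $\xi$ be the restriction of $(P-\bar P)\kappa$ to $B$. As $|B|=o(n)$,
$$\|P\xi\|\le\big(\|P-\bar P\|+O(\sqrt{|B|/n})\big)\|\xi\|=o(\sigma/\sqrt n).$$
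Lemma 6.2 gives $\bar P\kappa=J\kappa+o_2(\sigma/\sqrt n)$. Put $U=h+\xi$. Then (6.1) yields
$$e_1-MU=P^\top\nu+L^\top(P\kappa-\xi+P\xi)=P^\top\nu+L^\top\Big(J\kappa+\frac\sigma nZ+o_2(\sigma/\sqrt n)\Big).$$

We pair each term with $z$. First,
$$P^\top\nu-\mathbf 1/n=\theta(\Pi-J)\nu+(P-\bar P)^\top\nu$$
has sum zero and norm $o(n^{-1/2})$. Since $\|z-\bar z\mathbf 1\|\le\|\bar Lz\|/\eta$ and $1/\eta=O(\sigma)$, we get $\langle P^\top\nu,z\rangle=\bar z+o(\sigma\|\bar Lz\|_n)$.

Second, $L^\top D\mathbf 1=0$, so
$$\langle J\kappa,Lz\rangle=O(j/n)\,\langle\mathbf 1-D\mathbf 1/d,\,Lz\rangle=O(j/\sqrt d)\|Lz\|_n=o(\sigma\|\bar Lz\|_n).$$
By (4.1) and (5.1), the left side of the theorem therefore equals
$$\|\bar Lz\|_n^2-\frac2n\langle\bar Lz,Z\rangle-\frac{2\bar z}\sigma+o\big(1+\|\bar Lz\|_n^2\big).$$
Now use (3.1), $\|\Pi Z\|_n\to0$ and $\|Z\|_n\to1$. ∎

## 7 Exact Compressive Sensing Clustering for Graphs from $\mathcal G(n,k,p,q)$

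In this section we assume only (A). Let $y^*$ minimize $F$ among vectors supported on $C$. Its residual $b=e_1-My^*$ vanishes on $C$. Put
$$\lambda=\frac{k-1}k\eta^2,\qquad \Gamma=n_0\lambda=\|\bar L\mathbf 1_C\|^2,\qquad \rho=\frac1d+\frac1\Gamma,\qquad f=(I-M)e_1.$$
Then $\|f\|^2=O(1/d)$, $\|f\|_1=O(1)$ and $f_1=O(1/d)$. By Lemma 3.2, for $v\ne1$,
$$f_v=\Big(\frac1{d_1}+\frac1{d_v}\Big)A_{1v}-\sum_u\frac{A_{1u}A_{uv}}{d_u^2}=\Big(\frac1{d_1}+\frac1{d_v}\Big)A_{1v}+o(1/d).\tag{7.1}$$
We shall see that $y^*$ is about $1/\Gamma$ on most of $C$, while $b$ is about $2/d$ at the outside neighbours of the seed. The threshold occurs where these two values agree.

**Lemma 7.1.** *Write $y^*=e_1+y'$ and $y'=c\mathbf 1_C+w$, where $w$ is supported on $C$ and has sum zero. Then $c=1/\Gamma+o(\rho)$ and $\|w\|^2\le\|\bar Ly'\|^2=O(\rho)$. Moreover $c\eta^2=o(\rho)$, and*
$$b_v=f_v+c\eta^2/k+(Ey')_v\quad(v\notin C),\qquad (I-E_{CC})w=f_C-c\lambda\mathbf 1_C+c(E\mathbf 1_C)_C.\tag{7.2}$$

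*Proof.* We have $\|E\mathbf 1_{C_a}\|^2=O(n/d)$, and the vertices of $C$ are exchangeable. Hence $(E\mathbf 1_{C_a})_1=o(1)$, which gives
$$\mathbf 1_C^\top f=1-\lambda+o(1),\qquad \mathbf 1_{C_a}^\top f=\eta^2/k+o(1)\quad(a\ge2).\tag{7.3}$$
The matrix $\bar M_{CC}$ has eigenvalue $\lambda$ on $\mathbf 1_C$ and eigenvalue $1$ on its orthogonal complement. So $\tilde y=\bar M_{CC}^{-1}f_C$ satisfies $\|\bar L\tilde y\|^2=O(\rho)$, and its mean on $C$ is $(1-\lambda+o(1))/\Gamma=1/\Gamma+o(\rho)$.

Now $y'=M_{CC}^{-1}f_C$, and (5.1) shows that $\bar M_{CC}^{-1/2}M_{CC}\bar M_{CC}^{-1/2}$ is within $o(1)$ of $I$. Thus $\|\bar L(y'-\tilde y)\|=o(\sqrt\rho)$. By (3.1), the means of $y'$ and $\tilde y$ on $C$ differ by $o(\sqrt{\rho/\Gamma})=o(\rho)$. Next, $c\eta^2=O(1/n)+o(\rho)=o(\rho)$. Finally, (7.2) is the identity $b=f-\bar My'+Ey'$, read off $C$ and on $C$. ∎

**Theorem 7.2.** *Assume (A), fix $\epsilon\in(0,1)$, and put $q^*=p^{3/2}/\sqrt{2k(k-1)}$.*

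1. *If $q\ge(1+\epsilon)q^*$, then w.h.p. no solution of (1.1) is supported in $C_1$.*
2. *If $q\le(1-\epsilon)q^*$, then w.h.p. (1.1) has a unique solution, and its support is $C_1$.*

*Proof.* A direct calculation gives
$$2\Gamma/d=(q/q^*)^2\big(1+(k-1)q/p\big)^{-3}.$$
The last factor is at least $k^{-3}$, and it tends to $1$ whenever $q/q^*$ is bounded. So $\liminf2\Gamma/d>1$ in case 1, and $\limsup2\Gamma/d<1$ in case 2.

**Case 1.** Here $\rho=O(1/d)$. Call $v\notin C$ *bad* if $|d_v/d-1|+|(E\mathbf 1_C)_v|>d^{-1/4}$. There are $o(n)$ bad vertices. Since $\sum_{v\notin C}d_{v,1}^2=O(n(nq)^2)$, Cauchy–Schwarz shows that $o(n\cdot nq)$ edges join them to $C$. By exchangeability, vertex $1$ has $o(nq)$ bad neighbours.

Also $\|Ew\|=O(1/d)$, so $|(Ew)_v|>(nq)^{-1/4}/d$ holds for only $O(\sqrt{nq})$ vertices. Vertex $1$ has degree $(1+o(1))d$ and has $\Theta(nq)$ neighbours outside $C$. By (7.1) and (7.2), one of these neighbours satisfies $b_v=(2+o(1))/d$.

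On the other hand, some $i\in C\setminus\{1\}$ has $|w_i|=O(1/\sqrt{nd})=o(1/d)$, and hence $|y_i^*|\le1/\Gamma+o(1/d)$. Put $z=b_ve_v-y_i^*e_i$. The vector $y^*+z$ is $n_0$-sparse, and (4.1) and (5.1) give
$$F(y^*+z)-F(y^*)=(1+o(1))\big(b_v^2+(y_i^*)^2\big)-2b_v^2\le\frac1{\Gamma^2}-\frac{4-o(1)}{d^2}<0.$$

**Case 2.** Now $\eta\to0$ and $\rho=O(1/\Gamma)$. Since $nq\to\infty$, we have $p\gg n^{-2/3}$, so Lemma 5.2 applies.

*Entrywise estimates.* Let $a=(Ae_1)_C$. By (7.1), $f_C=(2/d)a+O(1/d)e_1+o_\infty(1/d)$. We use
$$E=(\bar M-I)+P+P^\top-P^\top P.$$
The entries of $\bar M-I$ are $O(1/n)$. By part 3 of Lemma 3.2, both $Pa$ and $P^\top a$ have the form $O(1)e_1+o_\infty(1)$. It follows that $Ea=O(1)e_1+o_\infty(1)$. Also $\|Ee_1\|_\infty=O(1/d)$. Hence
$$Ef_C=O(1/d)e_1+o_\infty(1/d),\qquad (I-E_{CC})^{-1}e_1=e_1+o_\infty(1).$$
By (7.2) and Lemma 5.2,
$$w=f_C+(I-E_{CC})^{-1}\big(E_{CC}f_C+o_\infty(\rho)\big)=f_C+O(1/d)e_1+o_\infty(\rho).$$
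Thus $Ey'=O(1/d)e_1+o_\infty(\rho)$, and we obtain
$$\min_{i\in C}y_i^*\ge\frac{1-o(1)}\Gamma,\qquad \|b\|_\infty\le\frac2d+o(1/\Gamma).\tag{7.4}$$

*Further estimates on $b$.* By (7.1) and $\|f\|_1=O(1)$, we have $\sum_{v\notin C}f_v^2=O(nq/d^2)+o(1/d)=o(1/d)$. Also $nc^2\eta^4=O(\eta^2/\Gamma)$, and $\|Ey'\|^2=o(1/\Gamma)$ by (5.1). Therefore
$$\|b\|^2=o(1/\Gamma).\tag{7.5}$$
For $l\ge2$, let $\beta_l=\mathbf 1_{C_l}^\top b$. These numbers sum to $\mathbf 1^\top b=1$. By (5.1), $\mathbf 1_{C_l}^\top Ey'=o(\|\bar L\mathbf 1_{C_l}\|\,\|\bar Ly'\|)=o(1)$. So (7.2) and (7.3) give $\beta_l=1/(k-1)+o(1)$.

*Global optimality.* Suppose that $y=y^*+z$ is $n_0$-sparse, $z\neq0$ and $F(y)\le F(y^*)$. Then
$$(1-o(1))\|\bar Lz\|^2\le2b^\top z.\tag{7.6}$$
Let $T=\operatorname{supp}y\setminus C$, $R=C\setminus\operatorname{supp}y$ and $m=|R|$. Since $M_{CC}$ is positive definite, $1\le|T|\le m$. By (7.4), $z_i\le-(1-o(1))/\Gamma$ on $R$. Put $\Delta=\frac1{k-1}\sum_{l\ge2}\bar z_l-\bar z_1$. From (3.1),
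$$\|\bar Lz\|^2\ge\sum_lV_l+\Gamma\Delta^2.\tag{7.7}$$

Suppose first that $m>n_0/2$, and put $X=\sqrt\Gamma\,\|\bar Lz\|$. As $\Gamma=o(n)$,
$$\Gamma\bar z_1\le-1+o(1)+\Gamma\sqrt{V_1/m}=-1+o(1+X).$$
Moreover,
$$b^\top z\le\|b\|\,\|\bar Lz\|+\bar z_1+\sum_{l\ge2}\beta_l(\bar z_l-\bar z_1).$$
We have $\Gamma|\bar z_l-\bar z_1|=O(X)$ and $\Gamma|\Delta|\le X$. With (7.5), this gives $\Gamma b^\top z\le X-1+o(1+X)$. Then (7.6) implies $(X-1)^2+1\le o(1+X^2)$, which is impossible.

Suppose next that $m\le n_0/2$. Off $C$ the vector $z$ is supported on $T$. By Cauchy–Schwarz,
$$\sum_{l\ge2}V_l\ge(1-m/n_0)\|z_T\|^2,\qquad \sqrt\Gamma\,|\bar z_l|=o(\|z_T\|)\quad(l\ge2).$$
The second estimate gives $\Gamma\Delta^2\ge(1-o(1))\Gamma\bar z_1^2-o(\|z_T\|^2)$. In addition,
$$V_1+\Gamma\bar z_1^2\ge\sum_{i\in R}\Big((z_i-\bar z_1)^2+\frac\Gamma m\bar z_1^2\Big)\ge\frac\Gamma{\Gamma+m}\sum_{i\in R}z_i^2\ge\frac{(1-o(1))m}{\Gamma(\Gamma+m)}.$$
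Insert these bounds into (7.7) and (7.6), use $b^\top z\le\|b_T\|\,\|z_T\|$, and complete the square in $\|z_T\|$. The result is
$$\frac m{\Gamma(\Gamma+m)}\le(1+o(1))\frac{\|b_T\|^2}{1-m/n_0}.$$
By (7.5), this forces $m=o(\Gamma)$. By (7.4), it then gives
$$\frac m{\Gamma^2}\le(1+o(1))\,m\Big(\frac2d+o(1/\Gamma)\Big)^2,$$
which contradicts $\limsup2\Gamma/d<1$. So $y^*$ is the unique minimizer, and its support is all of $C$ by (7.4). ∎

## 8 Compressive Sensing Clustering for Sparse Graphs from $\mathcal G(n,k,p,q)$

Theorem 7.2 leaves open the possibility that (1.1) misplaces only a few vertices. We now show that it can lose the clusters altogether.

Let $\gamma$ be a standard normal variable with density $\varphi$. Define $t_k$ by $\mathbb P(|\gamma|>t_k)=1/k$, and put
$$\tau_k=\big(2(k-1)\,t_k\,\varphi(t_k)\big)^{-1/2}.$$
For example, $\tau_2\approx1.53$.

**Theorem 8.1.** *Assume (A) and (B). The following hold w.h.p. for every solution $x^\#$ of (1.1).*

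1. *If $\tau>\tau_k$, then $|\operatorname{supp}x^\#\cap C_a|=(1/k+o(1))n_0$ for every $a$.*
2. *If $\tau<\tau_k$ and $d/j^2\to\infty$, then $|\operatorname{supp}x^\#\,\triangle\,C_a|=o(n)$ for some $a$.*

*Proof.* Fix a sequence of graphs satisfying the estimates of §6 and a sequence of $n_0$-sparse minimizers $y$ of $F$. Pass to any subsequence on which $|\operatorname{supp}y\cap C_a|/n_0\to s_a$ for every $a$. Then $\sum_as_a\le1$, and it suffices to identify the $s_a$.

Write $y=U+\sigma z/n$. The vector $z$ vanishes off $B\cup\operatorname{supp}y$, so by (3.1),
$$(1-s_a-o(1))\bar z_a^2\le k\|\bar Lz\|_n^2.\tag{8.1}$$
Some $s_a$ is at most $1/2$, and the cluster means differ by $O(\|\bar Lz\|_n/\eta)$. Hence
$$|\bar z|/\sigma=O\big(\|\bar Lz\|_n/(\eta\sigma)\big).\tag{8.2}$$
As $U$ is $n_0$-sparse, $F(y)\le F(U)$. Theorem 6.3 and (8.2) now give $\|\bar Lz\|_n=O(1)$. They also give $\Psi(z)\le\Psi(z')+o(1)$ whenever $\|z'\|_0\le n_0-|B|$ and $\|\bar Lz'\|_n=O(1)$.

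For $s\in[0,1]$ define
$$\psi(s)=\int_0^\infty\big(1-s-\mathbb P(\gamma^2\le u)\big)_+\,du.$$
If $\mathbb P(|\gamma|>t)=s$, then $\psi(s)=\mathbb E[\gamma^2;|\gamma|\le t]=1-s-2t\varphi(t)$ and $\psi'(s)=-t^2$. So $\psi$ is strictly decreasing and strictly convex, with $\psi(0)=1$ and $\psi(1)=0$. Taking $z'_v=Z_v1_{\{|Z_v|>t\}}$ and letting $t\downarrow t_k$ gives
$$\limsup\Psi(z)\le\psi(1/k).\tag{8.3}$$

Among intervals of a given length, the centred one has the largest Gaussian measure. So the fraction of $v\in C_a$ with $(Z_v+\bar z_a)^2\le u$ is at most $\mathbb P(\gamma^2\le u)+o(1)$. Summing only over the zeros of $z$ and using Fatou's lemma, we get
$$\liminf\|(I-\Pi)z-Z\|_n^2\ge\frac1k\sum_a\psi(s_a).$$
There are two alternatives.

(i) *Either $\tau=\infty$, or all $s_a<1$.* Then $\bar z/\sigma\to0$, by (8.2) or by (8.1) respectively. Thus $\frac1k\sum_a\psi(s_a)\le\liminf\Psi(z)\le\psi(1/k)$. Strict convexity and monotonicity force $s_a=1/k$ for all $a$, and $\Psi(z)\to\psi(1/k)$.

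(ii) *$\tau<\infty$ and $s_b=1$ for some $b$.* Then $\eta\to0$. For $a\ne b$ we have $s_a=0$ and $\bar z_a=O(1)$, while $r=\eta\bar z_b$ is $O(1)$. Therefore
$$\Psi(z)\ge1-\frac1k+\frac{k-1}{k^2}r^2-\frac{2r}{k\tau}-o(1)\ge\psi_*-o(1),\qquad \psi_*:=1-\frac1k-\frac1{(k-1)\tau^2}.$$

By the definition of $\tau_k$, the difference $\psi_*-\psi(1/k)$ has the sign of $\tau-\tau_k$. If $\tau>\tau_k$, then (8.3) excludes (ii), and part 1 follows.

For part 2, put $r_*=k/((k-1)\tau)$. Let $z''$ equal $Z+r_*/\eta$ on $C$ and zero elsewhere. Then $\Psi(z'')\to\psi_*$ and $\|\bar Lz''\|_n=O(1)$. Obtain $z'$ by setting $|B|$ entries of $z''$ in $C$ to zero. We have
$$\|z'-z''\|_n^2=o(1)+O\big(d^j/(n\eta^2)\big)=o(1)+O(j^2/d)\to0.$$
Hence $\limsup\Psi(z)\le\psi_*<\psi(1/k)$. This excludes (i), and (ii) is the claim. ∎

**Corollary 8.2.** *Let $p=\alpha\ln n/n$ and $q=\beta\ln n/n$, with constants $\alpha>\beta>0$ satisfying $\alpha+(k-1)\beta>k$. Then (1.1) fails to recover $C_1$ exactly w.h.p. Moreover, as $n\to\infty$ outside a set of logarithmic density zero, w.h.p. every solution satisfies*
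$$|\operatorname{supp}x^\#\cap C_a|=(1/k+o(1))n_0\qquad\text{for all }a.$$

*Proof.* Assumption (A) holds, and the first claim follows from Theorem 7.2. Exclude those $n$ for which $\ln n/\ln d$ is within $(\ln d)^{-1/2}$ of an integer. In the variable $t=\ln n$, this ratio is $t/\ln(Kt)$. Its derivative varies by a factor $1+o(1)$ between consecutive integer values of the ratio, so the excluded $t$ have density zero.

For the remaining $n$, take $j=\lfloor\ln n/\ln d\rfloor$. Both $n/d^j$ and $\mu$ are at least $e^{\sqrt{\ln d}}$, and $\sigma\ge j/\sqrt d\to\infty$. Since $\eta$ is a positive constant, (B) holds with $\tau=\infty$. ∎

A uniformly random set of $n_0$ vertices has the same asymptotic overlaps. The corollary applies whenever $(\sqrt\alpha-\sqrt\beta)^2>k$, which is the whole region where Theorem 2.1 guarantees exact recovery.

## 9 Single Cluster Pursuit for Graphs from $\mathcal G(n,k,p,q)$

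**Theorem 9.1.** *Assume (A) and $q=o(p)$, and fix $\epsilon\in(0,1)$.*

1. *If $n_0p^2\le(1-\epsilon)\ln n$, then w.h.p. Algorithm 1 does not return $C_1$.*
2. *If $n_0p^2\ge(1+\epsilon)\ln n$ and $t_{\max}\ge\log_2n$, then w.h.p. Algorithm 1 returns $C_1$.*

*Proof.* The score of $v$ is $|f_v|$, given by (7.1). Condition on the neighbours of vertex $1$. There are $(1+o(1))n_0p$ of them in $C$ and $O(nq)$ outside.

**Part 1.** Each non-neighbour in $C$ has score zero with probability $e^{-(1+o(1))n_0p^2}$, independently of the others. So w.h.p. at least $n^{\epsilon/2}$ vertices of $C$ have score zero. The trimming step keeps a uniformly random subset of the vertices of score zero, of relative size at most $|\Omega|/(n-1)\le0.6$. Hence it discards a vertex of $C$ w.h.p., and that vertex cannot appear in the output.

**Part 2, trimming.** Lemma 5.2 applies. By Chernoff's bound, there is $\delta>0$ such that w.h.p. every non-neighbour in $C$ shares at least $\delta n_0p^2$ neighbours with vertex $1$. Neighbours of $1$ have score $(2+o(1))/d$. Thus all scores in $C\setminus\{1\}$ are at least $(\delta-o(1))n_0p^2/d^2$.

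A vertex outside $C$ shares $O(npq)=o(n_0p^2)$ neighbours with $1$ in expectation, and only $o(n)$ such vertices are adjacent to $1$. So only $o(n)$ outside vertices reach the score above. It follows that $C\setminus\{1\}\subset\Omega$.

**Part 2, initialization.** Let $\Lambda=\Omega\setminus C$, so that $|\Lambda|=s$. By Lemma 5.2 and $\eta\to0$, we have $M\mathbf 1_C=o_\infty(1)$. Hence for every $x$,
$$L^\top(y-Lx)=M(\mathbf 1_\Lambda-x)+M\mathbf 1_C=M(\mathbf 1_\Lambda-x)+o_\infty(1).\tag{9.1}$$
For $x=0$ this is $\bar M\mathbf 1_\Lambda+o_2(\sqrt n)$. The vector $\bar M\mathbf 1_\Lambda$ is at least $8/9-o(1)$ on $\Lambda$ and is $o(1)$ on $C$. Therefore $|\Lambda\setminus T^0|=o(n)$.

**Part 2, iteration.** Let $T\subset\Omega$ have size at most $2s\le n_0/4$. The entries of $I-\bar M$ lie in $[0,1/n_0]$, so $\|M_{TT}^{-1}\|\le2$. If $M_{TT}w=r$, then
$$(I-E_{TT})w=r+(I-\bar M)_{TT}w,\qquad \|(I-\bar M)_{TT}w\|_\infty\le\frac{\sqrt{|T|}\,\|w\|}{n_0}\le\|r\|_\infty.$$
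Lemma 5.2 thus gives $\|M_{TT}^{-1}\|_\infty=O(1)$, uniformly in $T$.

Now take $T=T^t$, $R=\Lambda\setminus T$ and $m=|R|\le|\Lambda\setminus T^0|$. Write $u\approx u'$ when $u-u'=o_\infty(1)+o_2(\sqrt m)$. All the following estimates are uniform in $T$. Since $m=o(n)$ and $\|E\|=o(1)$, we have $M\mathbf 1_R=\mathbf 1_R+o_2(\sqrt m)$. The normal equations give
$$u^t=\mathbf 1_{\Lambda\cap T}+M_{TT}^{-1}(M\mathbf 1_R+M\mathbf 1_C)_T\approx\mathbf 1_{\Lambda\cap T}.$$

At most $s-m+o(m)\le s$ entries of $u^t$ exceed $1/2$ in absolute value, and $\mathcal H_s$ keeps all of them. Setting any other entry to zero at most doubles its distance from $\mathbf 1_{\Lambda\cap T}$. So $x^t\approx\mathbf 1_{\Lambda\cap T}$, and $\mathcal L_s(u^t)$ contains all but $o(m)$ elements of $\Lambda\cap T$.

By (9.1), and because $M$ is bounded in both norms, $L^\top(y-Lx^t)\approx\mathbf 1_R$. At most $m+o(m)\le s$ of its entries exceed $1/2$ in absolute value, and these include all but $o(m)$ elements of $R$. Therefore $|\Lambda\setminus T^{t+1}|=o(m)\le m/2$.

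It follows that $m=0$ for every $t\ge\log_2n$. Then $u^t=\mathbf 1_\Lambda+o_\infty(1)$, so $\operatorname{supp}x^t=\Lambda$ and the output is $C$. ∎

In particular, under (A), if $n_0p^2\ge(1+\epsilon)\ln n$ and $p^{3/2}\ll q\ll p$, then SCP returns $C_1$ although no solution of (1.1) has that support.

## 10 Extensions and Limitations

1. **Vanishing noise does not rescue (1.1).** Take $j=\lfloor\sqrt{\ln n}\rfloor$, $d=(jn)^{1/(j+1)}$ and $\eta=j^{-1/4}$. Then $q/p\to0$, and $d$ exceeds every power of $\ln n$. Yet $\mu=j$ and $\eta\sigma=j^{1/4}\to\infty$, so Theorem 8.1 again gives the overlaps of a random guess. This does not conflict with [SLL23, SK25], where a set of linear size is pinned.

2. **A limit for SCP on dense graphs.** Let $q<p<1$ be constants. By (7.1) and concentration, neighbours of the seed have score at least $(2-p-o(1))/d$, and non-neighbours have score at most $(p+o(1))/d$. If $(k-1)q>1/9$, more than $s$ outside vertices outrank some vertex of $C_1$, and SCP fails w.h.p. For the experiment of [LM17] on $\mathcal G(2400,6,0.5,Q/2000)$, this condition reads $Q>400/9\approx44$. Errors are reported there from $Q\approx40$.

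3. **What remains open.** Part 2 of Theorem 8.1 does not identify which cluster is selected. We have not determined the overlaps when some power of $d$ is comparable to $n$. All results are asymptotic, and the condition $\eta\sigma>\tau_k$ requires extremely large graphs when $q/p$ is small.
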